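# Response and directed couplings from equal-time fluctuations in partially observed random binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equilibrium, the static response of an Ising system is given by its equal-time covariances. With asymmetric couplings this relation fails, and its standard replacements need time-resolved data or knowledge of the dynamics. We prove an equal-time fluctuation–response relation for asynchronous networks of $N$ binary units with a single realization of strong random couplings (independent, sign-symmetric, with finite fourth moment). When network states are reweighted exponentially along the covariances of one unit, the mean state approaches a straight line in the exponent. Its intercept is the response to holding that unit active. The relation persists when only an arbitrary positive fraction of the units is recorded. A second explicit formula isolates the direct, directed couplings between the recorded units. Both reach any fixed average accuracy with $O(N)$ unordered snapshots and $O(N^3)$ operations. The results hold as $N\to\infty$, in the steady state reached from a random start, for identical units with thresholds that compensate their mean input and with stable population activity. They cover Glauber dynamics at every positive temperature, and hard-threshold units on an arbitrarily fine time grid.

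## I. Introduction

The fluctuation–dissipation theorem predicts the outcome of an intervention from passive observation [1]. In its static form it does not even require a clock, because the susceptibility of an equilibrium spin system is an equal-time covariance. Networks of neurons are not in equilibrium. Their response is directed, whereas a covariance matrix is symmetric, and two units may covary only because they share unobserved input. Response formulas for non-equilibrium steady states exist [2], but they contain correlations between different times and observables built from the dynamics.

For binary networks, the theory of population-averaged correlations [3] was extended to individual pairs by Dahmen, Bos, and Helias [4]. Their Gaussian closure maps the network to Ornstein–Uhlenbeck processes with an effective connectivity $\mathbf W$. This matrix governs the response, and they reconstruct it from the covariances $\mathbf C$ and their slope at zero time lag. As they note, the reconstruction requires all units to be recorded. Within the Gaussian description the slope is indispensable, since adding $\mathbf A\mathbf C^{-1}$ to $\mathbf W$, with $\mathbf A$ antisymmetric, leaves the equal-time distribution unchanged. Numerical fits of three-point correlations in small, fully observed networks suggest that the binary distribution contains more [5].

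The present work shows that in a large random network neither temporal information nor complete observation is needed. For a recorded unit $k$, sum the other recorded activities, weighted by their covariances with $k$. In the rare states where this sum is large, unit $k$ has been active for a long time, as if an experimenter had held it. Correlations that do not pass through the output of $k$ are Gaussian. They grow linearly with the size of the fluctuation and can be subtracted. The output of a binary unit saturates, so its effect remains as an intercept (Theorem 1). The response obtained in this way yields a second observable, which singles out the direct couplings (Theorem 2).

Both results concern one fixed, fully asymmetric coupling matrix and are limits for $N\to\infty$, in norms that average over pairs of units. They assume identical units with compensated mean input and a stable population activity. The coupling strength is arbitrary, but hard thresholds require a positive time resolution. Section II states these conditions. Sections III and IV derive the covariance between the network state and nonlinear observables of single units. Sections V and VI prove the two theorems.

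## II. Network model and conditions on the connectivity

Unit $k$ has activity $n_k\in\{0,1\}$ and is updated at the points of its own Poisson process of rate one. At an update it becomes active with probability $f(h_k)$, where

$$
f(x)=\frac1{1+e^{-\beta(x-\theta)}},\qquad \mathbf h=\mathbf J\mathbf s,\qquad s_k=\frac{n_k-m}{\sqrt{m(1-m)}},\qquad m=\mathbb Ef(z). \tag{1}
$$

Here $z$ is standard normal and $0<\beta\le\infty$. The case $\beta=\infty$ is the hard threshold $f(x)=1\{x\ge\theta\}$. The two values $s_+>0>s_-$ of $s_k$ satisfy $s_+s_-=-1$. Subtracting $m$ means that each threshold compensates the mean input of its unit. For $\theta=0$ the model is the kinetic Ising model in zero field. In the *random start*, the $n_k(0)$ are independent with mean $m$.

The network has a time resolution $d\ge0$. For $d>0$ an update uses the input at the preceding point of $\mathbb T=d\mathbb N_0$, as in a time-driven simulation. For $d=0$ it uses the current input, and $\mathbb T=[0,\infty)$. **We assume throughout that $\beta<\infty$ or $d>0$.** Seen from a time in $\mathbb T$, the input used in the last update has an age with law $\mu$, where $\mu((u,\infty))=e^{-u}$ for $u\in\mathbb T$.

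Expand the standardized gain in orthonormal Hermite polynomials:

$$
F=\frac{f-m}{\sqrt{m(1-m)}}=\sum_{p\ge1}F_pH_p,\qquad S=F_1,\qquad \Gamma(q)=\sum_{p\ge1}F_p^2q^p. \tag{2}
$$

Then $\Gamma(q)=\mathbb EF(z)F(z')$ for standard normals with correlation $q$. We have $\Gamma(1)\le1$, strictly if $\beta<\infty$. Infinitely many $F_p$ are nonzero, and $0<S<1$. **We assume throughout that the population activity is stable:**

$$
|\kappa|<1,\qquad \kappa=\tfrac12(s_++s_-)\,\mathbb E[(z^2-1)F(z)]. \tag{3}
$$

For $\theta=0$ we have $\kappa=0$ at every $\beta$.

Scalar products and traces are normalized: $\langle\mathbf x,\mathbf y\rangle=N^{-1}\sum_kx_ky_k$, $|\mathbf x|^2=\langle\mathbf x,\mathbf x\rangle$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For random vectors, $\|\mathbf X\|^2=\mathbb E|\mathbf X|^2$. For matrices we use the operator norm $\|\cdot\|_\infty$ and the normalized trace and Frobenius norms $\|\cdot\|_1\le\|\cdot\|_2$. The trace norm is useful because

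$$
\|\mathbb E\,\mathbf X\mathbf X'^T\|_1\le\|\mathbf X\|\,\|\mathbf X'\|. \tag{4}
$$

Expectations are taken at fixed $\mathbf J$, except in Appendix A. The letters $c,C$ denote positive constants independent of $N$.

For a monomial in $\mathbf J,\mathbf J^T$, let $\tau$ count the non-crossing pairings that join each $\mathbf J$ to a $\mathbf J^T$. Extend $\tau$ linearly, and call a polynomial *centered* if $\tau$ vanishes on it. We consider any deterministic sequence of matrices with the following properties.

- **(A1)** $J_{kk}=0$, and $\limsup_N\|\mathbf J^n\|_\infty\le n+1$ for every $n$.
- **(A2)** For centered polynomials $\mathbf a_1,\dots,\mathbf a_r$, $r\ge1$, we have $\|\operatorname{diag}(\mathbf a_1\mathbf D_1\mathbf a_2\cdots\mathbf D_{r-1}\mathbf a_r)\|_2\to0$, uniformly over traceless diagonal $\mathbf D_i$ with $\|\mathbf D_i\|_\infty\le1$.
- **(A3)** For $n\ge1$, $\lim_{\delta\to0}\limsup_N\sup|\langle\mathbf x,\mathbf J^n\mathbf y\rangle|=0$. The supremum runs over vectors with $|\mathbf x|,|\mathbf y|\le1$, each of which is constant or has at most $\delta N$ nonzero entries.

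Condition (A2) says that $\mathbf J$ is asymptotically circular and free from all diagonal matrices.

**Proposition 1.** *Let $J_{kl}=w_{kl}/\sqrt N$ for $k\ne l$ and $J_{kk}=0$. If the $w_{kl}$ are independent copies of a sign-symmetric variable with variance one and finite fourth moment, then (A1)–(A3) hold almost surely.*

This includes Gaussian, discrete and diluted weights. The proof is in Appendix A.

Put $\mathbf W=S\mathbf J$ and $\mathbf R=(\mathbf I-\mathbf W)^{-1}$. By (A1) and submultiplicativity, there are $\vartheta<1$ and a small $\gamma>0$ such that, for all large $N$ and all $n$,

$$
\|\mathbf W^n\|_\infty\le C\vartheta^n,\qquad \vartheta\int e^{\gamma u}\mu(du)<1. \tag{5}
$$

All matrix series below therefore converge in operator norm, uniformly in large $N$.

The recorded units form a set $O$ with $|O|/N\to\alpha\in(0,1]$, which may depend on $\mathbf J$. With $\mathbf P$ the projection onto these coordinates, we write $\mathbf Q_{OO}=\mathbf P\mathbf Q\mathbf P$. Observations are made at multiples of a fixed interval $\Delta\in\mathbb T$, $\Delta>0$.

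## III. Collective and private fluctuations

The randomness of unit $k$ consists of its initial state, its update times, and the uniform numbers that decide the updates. All of it can be written as a measurable function of one standard normal variable $\xi_k$.

A *smooth field* is a random vector built from $\boldsymbol\xi$ in a number of steps independent of $N$. Each step either multiplies by $\mathbf J$ or $\mathbf J^T$, or applies deterministic coordinatewise maps $\psi_k(X^1_k,\dots,X^j_k)$ with uniformly bounded first and second derivatives. Such a field is Lipschitz in $\boldsymbol\xi$, uniformly in $N$. Its Jacobian is a sum of products of $\mathbf J$, $\mathbf J^T$ and diagonal matrices.

Call a diagonal matrix *regular* if its entries are bounded and its diagonal is a uniformly Lipschitz function of $\boldsymbol\xi$ and finitely many independent copies of $\boldsymbol\xi$. The diagonal matrices in the Jacobians are regular, and so are their products. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}\mathbf D=O(1/N)$.

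A *word* of length $r\ge0$ with *head* $\mathbf D_0$ is a product

$$
\mathbf w=\mathbf D_0\mathbf a_1\mathbf D_1\cdots\mathbf a_r\mathbf D_r
$$

with centered polynomials $\mathbf a_i$, regular $\mathbf D_i$, and $\mathbb E\operatorname{tr}\mathbf D_i=0$ for $0<i<r$. By (A2), $\mathbb E\|\operatorname{diag}\mathbf w\|_2^2\to0$ if $r\ge1$.

A smooth field of mean zero is called

- *collective* if its Jacobian is a finite sum of words of positive length with deterministic heads;
- *private* if its Jacobian is a finite sum of words that have length zero or a head of mean zero.

A statement holds *for most units* if its error, averaged over $k$, tends to zero. Errors between laws are measured in the bounded Lipschitz metric.

**Lemma 1.** *Let $\mathbf Z,\mathbf Z'$ be private and $\mathbf G^1,\dots,\mathbf G^j$ collective.*

*(a) The off-diagonal part of $\mathbb E\,\mathbf Z\mathbf Z'^T$ tends to zero in $\|\cdot\|_2$.*

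*(b) A deterministic word of positive length maps $\mathbf Z$ to a collective field.*

*(c) For most units, $G_k=(G^1_k,\dots,G^j_k)$ is Gaussian with its own covariance matrix and is independent of $\xi_k$.*

*(d) If $\psi$ has bounded first and second derivatives, the following field is private:*

$$
\psi(\xi_k,G_k)-\mathbb E\psi(\xi_k,G_k)-\sum_i\mathbb E[\partial_{G^i}\psi(\xi_k,G_k)]\,G^i_k .
$$

*(e) If the smooth fields $\mathbf X,\mathbf X'$ are built without $\mathbf J^T$, then $\mathbf J(\mathbf X-\mathbb E\mathbf X)$ is collective. For most units, $\operatorname{Cov}((\mathbf J\mathbf X)_k,(\mathbf J\mathbf X')_k)=\operatorname{tr}\operatorname{Cov}(\mathbf X,\mathbf X')$.*

*Proof.* We use the Gaussian covariance formula for Lipschitz maps (see [6]),

$$
\operatorname{Cov}(\mathbf X,\mathbf X')=\int_0^1\mathbb E\big[\nabla\mathbf X(\boldsymbol\xi)\,\nabla\mathbf X'(\boldsymbol\xi^q)^T\big]\,dq,\qquad \boldsymbol\xi^q=q\boldsymbol\xi+\sqrt{1-q^2}\,\boldsymbol\xi', \tag{6}
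$$

where $\boldsymbol\xi'$ is an independent copy. For words of lengths $r\ge r'$ we have

$$
\mathbf w\mathbf w'^T=\delta_{rr'}\,b\,\mathbf D_0\mathbf D_0'+\sum_ib_i\mathbf w_i. \tag{7}
$$

Here $b,b_i$ are bounded deterministic numbers, and the $\mathbf w_i$ are words of positive length with head $\mathbf D_0$.

This is clear for $r'=0$. Otherwise split $\mathbf D_r\mathbf D'_{r'}$ into its expected trace and a remainder. The remainder gives a word. In the other term, split $\mathbf a_r\mathbf a_{r'}'^T$ into a constant and a centered polynomial. The latter gives a word, and the former gives a product of two shorter words. Induction proves (7).

Take for $\mathbf w'$ an independent copy of $\mathbf w$. If the head has mean zero, then

$$
\|\mathbb E\mathbf w\|_2^2=b\,\mathbb E\operatorname{tr}(\mathbf D_0\mathbf D_0')+o(1)=o(1).
$$

Together with (6) and (7), this proves (a). Claims (b) and (d) follow from the chain rule.

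For (c), put $V_k=(\xi_k,G_k)$. Equation (6) gives $\mathbb E[\psi(V_k)V_k^T]=\mathbb E[\nabla\psi(V_k)T_k]$. The entries of $T_k$ are the $k$th diagonal entries of the products of Jacobians, integrated over $q$. By (7), $T_k$ is deterministic for most units. Its entries linking $\xi_k$ to $G_k$ vanish, since they are diagonal entries of words of positive length.

Take $\psi=e^{i\omega\cdot V}$ and integrate the resulting differential equation along a ray. The characteristic function of $V_k$ differs from that of $\mathcal N(0,\mathbb ET_k)$ by at most $C_\omega\mathbb E\|T_k-\mathbb ET_k\|$. The variances are uniformly bounded, so (c) follows.

For (e), $\nabla\mathbf X$ is a sum of products $\mathbf D_0\mathbf J\mathbf D_1\cdots\mathbf J\mathbf D_n$. Centering the inner diagonal factors writes $\mathbf J\nabla\mathbf X$ as a sum of words with scalar heads, whose polynomials are positive powers of $\mathbf J$. By (7), the diagonal of $\operatorname{Cov}(\mathbf J\mathbf X,\mathbf J\mathbf X')$ is asymptotically constant, so it suffices to compute its trace.

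Let $\mathbf Q$ be one such product times the transpose of another. In the moment formula for a free circular element [8], only the nested pairing contributes. Hence $\operatorname{tr}\mathbf Q$ and $\operatorname{tr}\mathbf J\mathbf Q\mathbf J^T$ both equal $\delta_{nn'}\prod_i\operatorname{tr}(\mathbf D_i\mathbf D_i')+o(1)$. ∎

The binary dynamics can be approximated by smooth fields. For $\beta=\infty$, let $\eta(\boldsymbol\sigma)$ be the fraction of units that would flip if updated in state $\boldsymbol\sigma$.

**Lemma 2** (Appendix B). *Fix a positive resolution. Use the random start or deterministic initial states, with $\eta$ bounded away from zero if $\beta=\infty$. For each grid time $t$ and $\varepsilon>0$, the vectors $\mathbf s(t)$ and $F(\mathbf h(t))$ lie within $\varepsilon$ of smooth fields built without $\mathbf J^T$, except with probability $e^{-cN}$ for large $N$. The same holds for two copies that agree up to a grid time and then evolve independently.*

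Scalar products of these vectors therefore concentrate at an exponential rate. Lemma 1(c,e) also gives the following property.

**(G)** For most units, the inputs at finitely many times, in either copy, are jointly Gaussian and independent of $\xi_k$. Their means are $(\mathbf J\,\mathbb E\mathbf s(t))_k$ and their covariances are $\operatorname{tr}\operatorname{Cov}(\mathbf s(t),\mathbf s(t'))$.

Continuous time is reduced to a grid by the next lemma. For later use it includes the variable

$$
\ell_k=n_k(t-U)\big(e^U1\{k\text{ is not updated in }(t-U,t]\}-1\big). \tag{8}
$$

**Lemma 3** (Appendix C). *Let $\beta<\infty$ and $0<U\le t$. From any common initial state, the networks with resolutions $0$ and $d'$ can be coupled so that $(s_k(t),\ell_k)$ differs at an expected fraction of at most $Ce^{Ct}\sqrt{d'}$ of the units.*

## IV. Mapping of the steady state to a single unit

We now let $N\to\infty$, and then $t\to\infty$ along multiples of $\Delta$. For families indexed by $(t,N)$, write $\mathbf X\approx\mathbf X'$ if $\limsup_t\limsup_N\|\mathbf X-\mathbf X'\|=0$. For matrices we use $\|\cdot\|_1$. These seminorms are complete, by a diagonal argument in $t$. A family is called collective or private if it is a limit of families that have this property for each $t$.

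If $d=0$, we work with the resolution $d_t=\Delta2^{-j(t)}$, where $j(t)$ grows so fast that the error in Lemma 3 tends to zero. By (4), results on $\mathbb E\,\mathbf s(t)\mathbf X^T$, with $\mathbf X$ bounded and Lipschitz in $(\mathbf s(t),\boldsymbol\ell)$, then hold for the continuous-time network too. Times between grid points are covered by $\|\mathbf s(t)-\mathbf s(t')\|^2\le C|t-t'|$.

Let $\mathcal F_t$ denote the history up to time $t$.

**Lemma 4** (Appendix D). *After decreasing $\gamma$, there are sets $\mathcal G_N$ of states and a time $T'$ with the following properties.*

*(a) For the random start, and uniformly over initial states in $\mathcal G_N$, for all lags $u\le u'$,*

$$
\limsup_t\limsup_N\big\|\mathbb E[\mathbf s(t-u)\mid\mathcal F_{t-u'}]\big\|\le Ce^{-\gamma(u'-u)}. \tag{9}
$$

*(b) From the random start, with probability tending to one, the network of resolution $d$ is in $\mathcal G_N$ at all multiples of $\Delta$ between $T'$ and $\exp(N^{1/3})$.*

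All limits below are uniform over the initial conditions in (a). In particular, $\mathbb E\mathbf s(t-u)\approx0$.

### Autocovariance

Let $A(u,u')$ be a limit point of $\mathbb E\langle\mathbf s(t-u),\mathbf s(t-u')\rangle$. These kernels are equicontinuous. Between two times, a unit either keeps its state or is updated. Property (G) therefore gives, for $u\le u'$,

$$
A(u,u')=e^{-(u'-u)}+\int_{(0,u'-u]}\mu(dv)\int\mu(dv')\,\Gamma\big(A(u+v,u'+v')\big). \tag{10}
$$

By (9), $|A(u,u')|\le\min(1,Ce^{-\gamma|u-u'|})$.

Only one solution obeys this bound. To see this, regard $(u,u')$ as a particle. It disappears with probability $e^{-(u'-u)}$. Otherwise it moves as in (10) and is replaced by $p$ copies with probability $F_p^2$. With the remaining probability $1-\Gamma(1)$, the whole process is killed. The product of $A$ over the particles of a generation, set to zero after killing, is a bounded martingale.

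A particle that moves acquires a separation of at least $v'$, where $v'$ has law $\mu$. If the process lives forever, the conditional Borel–Cantelli lemma thus gives arbitrarily large separations, and the martingale tends to zero. So $A$ is the probability of extinction without killing. Equivalently, it is the increasing limit of the iterates of (10) started from zero.

It follows that $A=A(|u-u'|)\in[0,1]$. The function $A$ is nonincreasing, because the iteration preserves this property. Indeed, its right-hand side at separation $u$ is $\int\mu(dv)b(u-v)$, where $b(x)=1$ for $x<0$ and $b(x)=\int\mu(dv')\Gamma(A(x+v'))$ for $x\ge0$.

### The single unit

Consider one unit with noise $\xi$, driven by an independent centered Gaussian process $h(u)$ with covariance $A$. Here $u\in\mathbb T$ is the lag into the past, and $s(u)$ denotes the state. Let $\mathcal H$ be the Gaussian space spanned by the $h(u)$, and let $\Pi$ be the orthogonal projection onto it. Gaussian regression gives $\Pi s(u)=S\int\mu(dv)h(u+v)$. Define

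$$
y(u)=s(u)-\Pi s(u),\qquad y_n(u)=\int\mu^{*n}(dv)\,y(u+v).
$$

Let $\nu$ be the law of the difference of two independent $\mu$-variables. By (10) and the lack of memory of $\mu$, the covariance of $y$ is

$$
Y=A-S^2\,\nu*A=c_0e^{-|\cdot|}+\nu*\big(\Gamma(A)-S^2A\big),\qquad c_0=1-(\nu*\Gamma(A))(0)>0. \tag{11}
$$

Convolution with $\nu$ preserves the class of even functions that are nonincreasing on $\mathbb T$. Hence $Y(u)\ge c_0e^{-|u|}$, and $Y$ is strictly decreasing on $\mathbb T$.

### From the single unit to the network

The inputs $\mathbf h(t-u)$ are collective, with covariance $A$ for most units. Suppose that a further collective family has constant limiting covariances with itself and with the inputs, for most units. We then adjoin a Gaussian variable with these covariances, independent of $\xi$, to $\mathcal H$. This does not change $\Pi s(u)$.

Let $\xi_k$ encode the noise of unit $k$ backwards from time $t$. A smooth function $\varphi$ of $\xi$ and of finitely many generators of $\mathcal H$ can be evaluated at each unit. This gives a family $[\varphi]$. By Lemma 1(c) and the convergence of second moments,

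$$
\mathbb E[\varphi]_k[\varphi']_k\to\mathbb E\varphi\varphi'\quad\text{for most units}.
$$

Thus $\varphi\mapsto[\varphi]$ extends to a linear isometry on $L^2$. It commutes with Lipschitz functions, by continuity. It also commutes with bounded, almost surely continuous functions, by approximation from above and below.

In particular, $[s(u)]\approx\mathbf s(t-u)$. Up to an arbitrarily small error, the state is such a function of finitely many inputs and finitely many functions of $\xi$. For $d=0$, first move the time at which the input is read to a mesh of width $\delta$. This changes the output with average probability $O(\sqrt\delta)$.

For smooth $\varphi$, integration by parts identifies the linear term in Lemma 1(d) with $\Pi\varphi$, since its bounded coefficients converge for most units. By density, $[\varphi]$ is private whenever $\varphi$ is orthogonal to the constants and to $\mathcal H$. For two such variables, Lemma 1(a) gives

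$$
\mathbb E\,[\varphi][\varphi']^T\approx\mathbb E(\varphi\varphi')\,\mathbf I. \tag{12}
$$

The definition of $y$ becomes $\mathbf s(t-u)\approx[y(u)]+\mathbf W\int\mu(dv)\,\mathbf s(t-u-v)$. Iterating with (5), and then using (12), we obtain

$$
\mathbf s(t-u)\approx\sum_{n\ge0}\mathbf W^n[y_n(u)],\qquad
\mathbb E\,\mathbf s(t)\mathbf s(t)^T\approx\mathbf C:=\sum_{a,b\ge0}\gamma_{ab}\mathbf W^a(\mathbf W^T)^b, \tag{13}
$$

with $\gamma_{ab}=\mathbb Ey_a(0)y_b(0)\in(0,1]$.

For $\varphi\in L^2$, define

$$
\mathbf K(\varphi)=\mathbb E\,\mathbf s(t)[\varphi]^T,\qquad
\mathbf K_0(\varphi)=\sum_{n\ge0}\mathbf W^n\int\mu^{*n}(du)\,\mathbb E[s(u)\varphi].
$$

Both maps are linear and bounded. The second describes how the output of one unit propagates through the network.

**Proposition 2.** *If $\varphi$ is orthogonal to $\mathcal H$, then $\mathbf K(\varphi)\approx\mathbf K_0(\varphi)$. In general,*

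$$
\mathbf K(\varphi)\approx\mathbf K_0(\varphi)+(\mathbf K-\mathbf K_0)(\Pi\varphi). \tag{14}
$$

*Proof.* Both maps vanish on constants. For centered $\varphi\perp\mathcal H$, insert (13), apply (12), and use $\mathbb Ey(u)\varphi=\mathbb Es(u)\varphi$. ∎

## V. Response from rare fluctuations

### Linear readouts of the recorded units

Let $\mathbf Q$ be $\mathbf C-\tau(\mathbf C)\mathbf I$ or $\mathbf R-\mathbf I$, and put

$$
\mathbf Q_n=\mathbf Q\mathbf W^n-\sum_{j=0}^n\tau(\mathbf Q\mathbf W^j)\,\mathbf W^{n-j}.
$$

These series are centered. Equation (13) gives

$$
\mathbf Q\mathbf P\mathbf s(t)\approx
\mathbf Q(\mathbf P-\operatorname{tr}\mathbf P)\mathbf s(t)
+\alpha\sum_n\mathbf Q_n[y_n(0)]
+\alpha\sum_{j\ge1}\tau(\mathbf Q\mathbf W^j)\int\mu^{*j}(du)\,\mathbf s(t-u).
$$

The first two terms are collective, by (13) and Lemma 1(b). Their covariances follow from (12) and (A2). For most units, the first term has constant variance and is uncorrelated with the second term and with the inputs. Incomplete observation therefore only rescales the readout and adds independent Gaussian noise.

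Adjoining the sum of the first two terms to $\mathcal H$ as a variable $g$, we have

$$
\mathbf Q\mathbf P\mathbf s(t)\approx[x],\qquad x=g+\int\rho(du)\,s(u),\qquad \rho=\alpha\sum_{j\ge1}\tau(\mathbf Q\mathbf W^j)\,\mu^{*j}, \tag{15}
$$

$$
\omega(u):=\mathbb E\,g\,h(u)=\frac\alpha S\sum_{n,l\ge0}\tau\big(\mathbf Q_n(\mathbf W^T)^{l+1}\big)\,\mathbb E\,y_n(0)y_l(u). \tag{16}
$$

### The fluctuation–response relation

We define the response by an intervention in the nonlinear network. If unit $k$ is active at time $t-U$, it is held active until time $t$. With $\mathbb E^{(k)}$ the resulting expectation, set

$$
(\boldsymbol\chi_U)_{lk}=\frac{\mathbb E^{(k)}n_l(t)-\mathbb E\,n_l(t)}{m(1-m)}.
$$

The fluctuation side uses only a law $\pi$ of the recorded units at one time. We pad their states with zeros. Fix a constant $L$ exceeding the limiting operator norms of $\mathbf J$, $\mathbf C$, $\mathbf R$ and the two matrices $\mathbf Q$. For a matrix $\mathbf A$, let $\mathbf A^\flat$ result from deleting its diagonal and then lowering all singular values above $L$ to $L$. With $\psi_\lambda(x)=e^{\lambda\min(x,B)}$ acting coordinatewise, define

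$$
\mathbf x=(\mathbb E_\pi\mathbf s\mathbf s^T)^\flat\,\mathbf s,\qquad
\mathbf M_\lambda=\frac{\big(\mathbb E_\pi\,\mathbf s\,\psi_\lambda(\mathbf x)^T\big)_{OO}}{|O|^{-1}\sum_{k\in O}\mathbb E_\pi\psi_\lambda(x_k)},\qquad
\widehat{\mathbf R}(\pi)=\frac{2\mathbf M_\lambda-\mathbf M_{2\lambda}}{s_+}. \tag{17}
$$

The cutoffs $L$ and $B$ are regularizations. In the limit, column $k$ of $\mathbf M_\lambda$ is the mean state under the weight $e^{\lambda x_k}$. The combination $2\mathbf M_\lambda-\mathbf M_{2\lambda}$ extrapolates this mean linearly back to $\lambda=0$.

**Theorem 1.** *Assume (A1)–(A3), (3), and $\beta<\infty$ or $d>0$. Let $|O|/N\to\alpha>0$, and let $\pi_t$ be the law of the recorded units at time $t$ after the random start. Then*

$$
\lim_{U\to\infty}\limsup_{t\to\infty}\limsup_{N\to\infty}\|\boldsymbol\chi_U-\mathbf R\|_1=0,
$$

$$
\lim_{\lambda\to\infty}\limsup_{B\to\infty}\limsup_{t\to\infty}\limsup_{N\to\infty}\|\widehat{\mathbf R}(\pi_t)-\mathbf R_{OO}\|_1=0.
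$$

This norm resolves the off-diagonal entries, which are of order $N^{-1/2}$. If $\|\mathbf A\|_\infty\le L$ and $\mathbf A''$ results from cutting the singular values of $\mathbf A'$ at $L$, Mirsky's inequality for singular values gives

$$
\|\mathbf A''-\mathbf A\|_1\le2\|\mathbf A'-\mathbf A\|_1,\qquad \|\mathbf A''-\mathbf A\|_2^2\le4L\|\mathbf A'-\mathbf A\|_1. \tag{18}
$$

After this cut, the root mean square error of the entries is thus negligible on the scale $N^{-1/2}$.

*Proof.* **1. The intervention.** Holding a unit is the same as conditioning its Poisson process to have no points. Thus

$$
\boldsymbol\chi_U=\frac{\mathbb E\,\mathbf s(t)\boldsymbol\ell^T}{\sqrt{m(1-m)}},
$$

with $\boldsymbol\ell$ from (8). For the single unit, the last factor in (8) has mean zero and is independent of $\mathcal H$ and $s(U)$. So $\ell\perp\mathcal H$. Moreover, $\mathbb Es(u)\ell=\sqrt{m(1-m)}\,(1-A(U-u))$ for $u<U$, and it is zero otherwise. Proposition 2 gives

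$$
\boldsymbol\chi_U\approx\sum_n\mathbf W^n\int_{[0,U)}\mu^{*n}(du)\,\big(1-A(U-u)\big).
$$

This tends to $\mathbf R$ by dominated convergence.

**2. Positivity.** Take $\mathbf Q=\mathbf C-\tau(\mathbf C)\mathbf I$ in (15). Then $\rho\ge0$, and $\rho$ has an exponential tail by (5).

Adding a constant to $\mathbf Q$ does not change $\mathbf Q_n$, so we may insert the monomials of $\mathbf C$ in (16). The monomial $\mathbf W^a(\mathbf W^T)^b$ contributes to $\tau(\mathbf Q_n(\mathbf W^T)^j)$ a positive multiple of

$$
\tau\big(\mathbf J^a(\mathbf J^T)^b\mathbf J^n(\mathbf J^T)^j\big)-1\{n\ge j,\ a+n=b+j\}.
$$

This is nonnegative, because a monomial with equally many $\mathbf J$ and $\mathbf J^T$ has at least one non-crossing pairing. Keeping only $(a,b,n,j)=(1,0,0,1)$ yields

$$
\omega(u)\ge\alpha S\gamma_{10}Y(u)\ge ce^{-u}. \tag{19}
$$

**3. The reweighted unit is held active.** Put $\varphi_\lambda=e^{\lambda x}/\mathbb Ee^{\lambda x}$. Let $\mathbb E_\lambda$ have density proportional to $e^{\lambda g}$. It leaves $\xi$ unchanged and shifts each $g'\in\mathcal H$ by $\lambda\mathbb Egg'$. Then

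$$
\mathbb E[\varphi_\lambda X]=\frac{\mathbb E_\lambda[wX]}{\mathbb E_\lambda w},\qquad w=\exp\Big(-\lambda\int\rho(du)\,(s_+-s(u))\Big)\le1.
$$

Choose $u_1=O(\log\lambda)$ with $\lambda\rho((u_1,\infty))\le1$. All inputs are shifted upwards. With probability at least $me^{-u_1}$, the unit is therefore active at lag $u_1$ and has not been updated since. Hence $\mathbb E_\lambda w\ge\lambda^{-C}$.

Let $U$ now be the largest lag not exceeding $\frac12\log\lambda$. By (19), inputs at lags up to $U$ have mean at least $c\sqrt\lambda$ and variance one. Force all updates in this window to give $s_+$, and call the resulting path and weight $s'$ and $w'$. They differ from $s$ and $w$ with $\mathbb E_\lambda$-probability at most $CUe^{-c\sqrt\lambda}$. This is smaller than every power of $\lambda^{-1}$. We may thus use $s'$ and $w'$ in the ratio above, with an error that tends to zero uniformly over $X$ bounded in $L^2(\mathbb E_\lambda)$.

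Given the past before lag $U$, the weight $w'$ is a nonincreasing function of the waiting time to the first update in the window. Reweighting by $w'$ can only shorten this waiting time in distribution. The weighted probability of $s'(u)\ne s_+$ is therefore at most $e^{-(U-u)}$. So $\mathbb E[\varphi_\lambda s(u)]\to s_+$ for each $u$, and

$$
\mathbf K_0(\varphi_\lambda)\to s_+\mathbf R .
$$

**4. The remaining correlations are linear in $\lambda$.** By Step 3, $\Pi\varphi_\lambda=\lambda g+g_\lambda+o(1)$ in $L^2$, where $g_\lambda\in\mathcal H$ is defined by

$$
\mathbb E[g_\lambda g']=\frac{\mathbb E_\lambda[w'(g'-\mathbb E_\lambda g')]}{\mathbb E_\lambda w'},\qquad g'\in\mathcal H.
$$

The weight $w'$ depends only on $\xi$ and on the $h(u)$ with $u\ge U$. Hence $g_\lambda$ lies in the closed span of these inputs.

If $g'$ has variance one, Jensen's inequality and $w'\le1$ give $\exp(a\,\mathbb Eg_\lambda g')\le e^{a^2/2}/\mathbb E_\lambda w'$ for all real $a$. Thus $\mathbb Eg_\lambda^2\le C\log\lambda$.

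The family $[g_\lambda]$ is a limit of $\mathcal F_{t-U}$-measurable families. By (4) and (9), $\mathbf K(g_\lambda)$ has norm at most $Ce^{-\gamma U}\sqrt{\log\lambda}$. Likewise $|\mathbb Es(u)g_\lambda|\le Ce^{-\gamma(U-u)}\sqrt{\log\lambda}$ for all $u$. So (5) gives the same bound for $\mathbf K_0(g_\lambda)$. Both tend to zero, and (14) becomes

$$
\mathbf K(\varphi_\lambda)=\lambda\,(\mathbf K-\mathbf K_0)(g)+s_+\mathbf R+o(1),\qquad\lambda\to\infty. \tag{20}
$$

The linear term cancels in $2\mathbf K(\varphi_\lambda)-\mathbf K(\varphi_{2\lambda})$.

**5. The cutoffs.** Let $\mathbf A$ be $\mathbf C$ or $\mathbf R$, and let $\mathbf Q=\mathbf A-\tau(\mathbf A)\mathbf I$. Suppose that $\|\mathbb E_\pi\mathbf s\mathbf s^T-\mathbf C_{OO}\|_1\le\delta$ and $\|\mathbf A'-\mathbf A_{OO}\|_1\le\delta$. Put $\mathbf E=\mathbf A'^\flat-\mathbf Q_{OO}$. Deleting the diagonal at most doubles the trace norm, so (A2) and (18) give

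$$
\mathbb E_\pi|\mathbf E\mathbf s|^2\le\|\mathbf C\|_\infty\|\mathbf E\|_2^2+\|\mathbf E\|_\infty^2\,\delta\le C\delta+o(1). \tag{21}
$$

By (13), (21) and (4), we may replace $\mathbf x$ in (17) by $\mathbf Q\mathbf P\mathbf s$. Finally, $\psi_\lambda(x)\to e^{\lambda x}$ in $L^2$ as $B\to\infty$, since $x$ is a Gaussian variable plus a bounded one. Equation (20) completes the proof. ∎

## VI. Direct couplings from unordered snapshots

If every unit is recorded, $\mathbf W=\mathbf I-\mathbf R^{-1}$. With hidden units, inverting $\mathbf R_{OO}$ mixes direct couplings with paths through unrecorded units. A second readout separates them.

Take $\mathbf Q=\mathbf R-\mathbf I$ in (15), so that each recorded unit is weighted by its causal effect on unit $k$. Now $\tau(\mathbf Q\mathbf W^j)=0$ for all $j$. Thus $\rho=0$, and the readout is a purely Gaussian variable $g$. Equation (16) becomes

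$$
\omega(u)=\alpha\sum_{0\le n\le l}S^{2l+1}\int\mu^{*(l-n)}(dv)\,(\nu^{*n}*Y)(u+v).
$$

By (11), $\omega$ is positive and strictly decreasing on $\mathbb T$.

Let $\varsigma^2=\mathbb Eg^2>0$. For $p\ge2$ the variable $H_p(g/\varsigma)$ is orthogonal to $\mathcal H$, and $\mathbb E[F(h(u))H_p(g/\varsigma)]=F_p(\omega(u)/\varsigma)^p$. Proposition 2 gives

$$
\mathbf K\big(H_p(g/\varsigma)\big)\approx F_p\,\varsigma^{-p}\sum_{n\ge0}a_n\mathbf W^n,\qquad a_n=\int\mu^{*(n+1)}(du)\,\omega(u)^p. \tag{22}
$$

A large degree $p$ selects short lags, and therefore short paths:

$$
a_1^{-1}\sum_{n\ge2}\vartheta^na_n\to0\qquad(p\to\infty). \tag{23}
$$

For $d>0$, this follows from $a_1\ge c\,\omega(2d)^p$ and $a_n\le\omega(3d)^p$ for $n\ge2$. For $d=0$, the law $\mu^{*(n+1)}$ has density $u^ne^{-u}/n!$. Lags below $\delta\le1$ contribute at most $\delta a_1$ to the sum. The other lags contribute at most $C\omega(\delta)^p$, whereas $a_1\ge c_\delta\,\omega(\delta/2)^p$. This proves (23).

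For a large $p$ with $F_p\ne0$, let $\psi$ be a bounded Lipschitz function close to $\varsigma^pH_p(\cdot/\varsigma)/(SF_pa_1)$ in $L^2(\mathcal N(0,\varsigma^2))$. Define

$$
\widehat{\mathbf J}(\pi)=\Big(\big(\mathbb E_\pi\,\mathbf s\,\psi(\widehat{\mathbf R}(\pi)^\flat\mathbf s)^T\big)_{OO}\Big)^\flat. \tag{24}
$$

**Theorem 2.** *Make the assumptions of Theorem 1, and let $\varepsilon>0$. There are $\lambda$, $B$ and $\psi$, depending only on $\varepsilon,\beta,\theta,d,\alpha$, and a constant $M_0$ independent of $N$, such that the following holds for all large $N$.*

*Run the network once from the random start. Record $O$ at any $M\ge M_0N$ distinct, prescribed multiples of $\Delta$ below $\exp(N^{1/3})$, and let $\hat\pi$ be the empirical law of these snapshots. With probability at least $1-\varepsilon$,*

$$
\|\widehat{\mathbf R}(\hat\pi)-\mathbf R_{OO}\|_1\le\varepsilon,\qquad
\sum_{k,l\in O}\big(\widehat J_{kl}(\hat\pi)-J_{kl}\big)^2\le\varepsilon\sum_{k,l\in O}J_{kl}^2.
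$$

The estimates use neither the times nor the order of the snapshots. They require a fixed number of matrix products and singular value decompositions, that is, $O(MN^2)$ operations.

*Proof.* We first pass from expectations to snapshots. Let $\Phi(\mathbf s)=\mathbf s\,\mathbf X(\mathbf s)^T$, where $\mathbf X$ is a deterministic function with $|\mathbf X|\le C$. Suppose that, for a deterministic matrix $\mathbf A$,

$$
\limsup_t\limsup_N\sup_{\boldsymbol\sigma\in\mathcal G_N}\|\mathbb E_{\boldsymbol\sigma}\Phi(\mathbf s(t))-\mathbf A\|_1<\delta.
$$

Fix $t_*=j\Delta$ for which this bound holds at all large $N$. Order the snapshot times $t_i$, and discard the boundedly many below $T'+t_*$. Put

$$
\mathbf E_i=\Phi(\mathbf s(t_i))-\mathbb E[\Phi(\mathbf s(t_i))\mid\mathcal F_{t_i-t_*}].
$$

By Lemma 4(b), with probability tending to one, all these conditional expectations lie within $\delta$ of $\mathbf A$. Also $\|\mathbf E_i\|_2^2\le CN$, and $\mathbb E\operatorname{tr}\mathbf E_i\mathbf E_{i'}^T=0$ for $|i-i'|\ge j$. Therefore

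$$
\mathbb E\Big\|M^{-1}\sum_i\mathbf E_i\Big\|_2^2\le\frac{CjN}{M}.
$$

For large $M_0$ it follows that $\|\mathbb E_{\hat\pi}\Phi-\mathbf A\|_1\le2\delta$, with probability as close to one as desired. The same argument applies to bounded scalar functions.

We now choose the parameters in order.

1. By (22), (23) and (A2), we can choose $p$ and then $\psi$ so that the off-diagonal part of $\mathbf K(\psi(g))$ is arbitrarily close to $\mathbf J$.
2. By (21) and (4), replacing $(\mathbf R-\mathbf I)_{OO}$ by $\widehat{\mathbf R}^\flat$ inside $\psi$ has an arbitrarily small effect once $\widehat{\mathbf R}$ and the empirical second moments are accurate enough. Choose $\lambda$ and $B$ from (20) to give this accuracy, and accuracy $\varepsilon$, with room to spare.
3. Apply the sampling estimate to $\mathbf s\mathbf s^T$ and to the averages in (17) and (24), with the deterministic readouts $\mathbf Q\mathbf P\mathbf s$. In (17), apply it to the denominators and to the combination of numerators formed with the limiting denominators. This fixes $M_0$.

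Inequality (21) is deterministic and holds for $\hat\pi$. It therefore allows us to insert the readouts estimated from the same data. Finally, (18) converts the error of $\widehat{\mathbf J}$ to the Frobenius norm, and $\|\mathbf J_{OO}\|_2^2\to\alpha^2$ by (A2). ∎

If the weights take finitely many values, rounding $\sqrt N\,\widehat J_{kl}$ gives the exact weight for all but a fraction $O(\varepsilon)$ of the ordered pairs in $O$. This includes absent connections.

The order $N$ cannot be improved for the couplings, even with time-ordered data. Let the weights be Gaussian and let $O$ be fixed in advance, with $n=|O|$. An estimator based on $M$ snapshots takes at most $2^{Mn}$ values. By the chi-square lower tail, each value has summed squared error at most $2\varepsilon n(n-1)/N$ with probability at most $(2e\varepsilon)^{n(n-1)/2}$. For small $\varepsilon$, success therefore requires $M\ge c\,n\log(1/\varepsilon)$.

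## VII. Discussion

In the networks considered here, the equal-time distribution of any positive fraction of the units determines both the total causal effects and the direct couplings between these units. The information lies in what a Gaussian closure discards. For a Gaussian distribution, the reweighted mean is exactly linear in $\lambda$, so the intercept vanishes, and so does the covariance with $H_p$ in (22). The reconstruction of Dahmen, Bos, and Helias [4] needs the slopes of all covariance functions. Theorem 2 needs no time information and tolerates hidden units.

The closest work on snapshots is that of Dettmer, Nguyen, and Berg [5]. They fit two- and three-point correlations of fully observed networks of ten spins by nonconvex optimization, and they derive an expansion for weak coupling. Recke and Hansen [9] use higher cumulants to obtain identifiability for linear systems with non-Gaussian noise. That non-Gaussianity or extreme events can reveal causal direction is known for acyclic linear models [10]. Inference methods for strongly coupled or partially observed networks [11–13] use temporal data. We know of no earlier form of the intercept relation (20) or of the estimator (24).

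Several ingredients have precedents. Equation (10) is the classical mean-field equation for the autocovariance [14]. The splitting of activity into a linear response and a nearly uncorrelated residual was proposed by Shen and Hu [15], and was derived by cavity and diagrammatic methods by Clark [16], Wakhloo [17], and Wakhloo and Mizera [13]. Equation (13) is a version of their linear equivalence. Proposition 2 extends it to nonlinear observables of a unit and of its readouts. The use of freeness between weights and diagonal Jacobian factors follows Yang [7], and the Gaussian approximation in Lemma 1(c) follows Chatterjee [6].

The results have clear limits. The couplings are fully asymmetric and centered, and the units are statistically identical, so the excitatory–inhibitory networks simulated in [4] are not covered. Hard thresholds in strictly continuous time are excluded. The steady state is the one reached from a random start, which we follow up to time $\exp(N^{1/3})$. We make no claim about the invariant law at fixed $N$, which for hard thresholds may sit on absorbing states. Finally, the constant $M_0$ is not explicit. It is likely to be very large, because the method relies on rare fluctuations, and we have not tested the estimators numerically.

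## VIII. Appendix

### A. Random couplings

In this subsection, expectations refer to the couplings. Bai and Yin [18] proved that an i.i.d. array with mean zero, variance $\sigma^2$ and finite fourth moment satisfies $\limsup_N\|(w/\sqrt N)^n\|_\infty\le(n+1)\sigma^n$ almost surely. Deleting the diagonal changes the matrix by $o(1)$ in norm. This gives (A1).

Write $w_{kl}=\psi(z_{kl})$ with $\psi$ odd and $z_{kl}$ standard normal. Approximate $\psi$ in $L^2$ by a bounded, odd, Lipschitz function of variance one. By the same theorem, the two matrices are close in operator norm. Conditions (A2) and (A3) pass to such limits, so we may assume that $\psi$ has these properties.

The functions of $\mathbf J$ used below are Lipschitz on $\{\|\mathbf J\|_\infty\le3\}$, and we extend them boundedly with the same constant. Their means change by $o(1)$, since $\|\mathbf J\|_\infty$ has bounded moments.

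For (A2), expand the expected trace of a monomial in $\mathbf J$, $\mathbf J^T$ and bounded deterministic diagonal matrices. Up to $O(1/N)$, only walks around trees contribute, with each edge used once by $\mathbf J$ and once by $\mathbf J^T$. This is the moment formula for a circular element free from the diagonal matrices [8]. Hence $\mathbb E\operatorname{tr}(\mathbf D_0\mathbf a_1\mathbf D_1\cdots\mathbf a_r)\to0$, uniformly over bounded $\mathbf D_0$ and bounded traceless $\mathbf D_1,\dots,\mathbf D_{r-1}$.

This trace is $C/N$-Lipschitz in $(z_{kl})$, so a fixed deviation has probability at most $e^{-cN^2}$. A net of the diagonal matrices has only $e^{CN}$ elements. The union bound and the Borel–Cantelli lemma give uniform convergence. Taking the supremum over $\mathbf D_0$ gives (A2).

For (A3), the law of $\mathbf A=\mathbf J^n$ is invariant under conjugation by signed permutations. For fixed $|\mathbf x|,|\mathbf y|\le1$ this implies

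$$
\mathbb E|\langle\mathbf x,\mathbf A\mathbf y\rangle|\le\mathbb E|A_{11}|+(2\,\mathbb EA_{12}^2)^{1/2}.
$$

The first term tends to zero by (A2), and the second is $O(N^{-1/2})$. The scalar product is $C/\sqrt N$-Lipschitz in $(z_{kl})$, so a deviation $\varepsilon$ has probability at most $2e^{-c\varepsilon^2N}$. An $\varepsilon$-net of the admissible vectors has $\exp(O(\delta\log(1/(\delta\varepsilon)))N)$ elements. Taking $\delta$ small proves (A3). ∎

### B. Smooth approximation of the dynamics

Call a random vector *approximable* if it has the property stated in Lemma 2. A fixed bounded measurable function of $\xi_k$ is approximable, by density of smooth functions and Hoeffding's inequality. Approximability is preserved by $\mathbf J$, by smooth coordinatewise maps, and by products of bounded variables. For two copies, $\xi_k$ encodes the noise of both.

An induction over time steps thus only has to treat $1\{X_k\ge0\}$. Here $X_k=h_k-\theta$ if $\beta=\infty$. Otherwise $X_k=f(h_k)-\zeta_k$, with $\zeta_k$ uniform on $[0,1]$. Suppose that

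$$
\lim_{\delta\to0}\limsup_NN^{-1}\sum_k\mathbb P(|X_k|\le\delta)=0. \tag{25}
$$

Take a smooth field $\tilde{\mathbf X}$ within $\varepsilon\ll\delta$ of $\mathbf X$, and apply a smooth step of width $\delta$ to it. An error occurs only where $|X_k-\tilde X_k|>\delta$ or $|\tilde X_k|\le2\delta$. The first set contains a fraction at most $\varepsilon^2/\delta^2$ of the units. The fraction in the second is bounded by the average of a smooth bump function of $\tilde X_k$. This average is $O(N^{-1/2})$-Lipschitz in $\boldsymbol\xi$, so it concentrates exponentially, and its mean is small by (25).

For $\beta<\infty$, (25) holds because $\zeta_k$ is independent of $h_k$. For $\beta=\infty$, it follows from (G) at the current time, provided that $v(t)=\operatorname{tr}\operatorname{Cov}\mathbf s(t)$ is bounded below.

Conditioning on whether a unit is updated gives $v(t+d)\ge e^{-d}v(t)$. The random start has $v(0)=1$. From a deterministic state, the outputs in the first step are deterministic and need no smoothing, and

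$$
v(d)=e^{-d}(1-e^{-d})(s_+-s_-)^2\,\eta(\boldsymbol\sigma). \tag{26}
$$

This completes the induction. ∎

### C. Continuous time

We use a gradient estimate in the manner of Bakry and Émery [19]. Let the state $x_k$ consist of $n_k$ and a mark with three possible values. At time $t-U$ the mark is set to $n_k(e^U-1)$. An update turns the value $e^U-1$ into $-1$ and leaves the other values unchanged. At time $t$ the mark equals $\ell_k$.

Write $f_k=f(h_k)$. Let $\partial_k\phi$ be the difference of $\phi$ between the active and inactive outcomes of an update of $k$. Let $\mathcal L$ be the generator and $\phi_r=e^{r\mathcal L}\phi$. For site states $a,b$, put

$$
u_j^{ab}(x)=\phi_r(x^{j\to a})-\phi_r(x^{j\to b}),\qquad \mathcal E_r=\sum_{j,a,b}(u_j^{ab})^2,\qquad \delta_{jk}^a=f_k(x^{j\to a})-f_k(x).
$$

Subtracting the backward equations at the two configurations gives

$$
(\partial_r-\mathcal L)u_j^{ab}=O\Big(\sum_{a',b'}|u_j^{a'b'}|\Big)+\sum_{k\ne j}\Big[\delta_{jk}^a\,\partial_k\phi_r(x^{j\to a})-\delta_{jk}^b\,\partial_k\phi_r(x^{j\to b})\Big].
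$$

Here $\partial_k\phi_r(x^{j\to a})=\partial_k\phi_r(x)+\partial_ku_j^{a\,x_j}(x)$.

By Taylor's formula, $\delta^a$ equals $\mathbf J^T$ multiplied on both sides by bounded diagonal matrices, plus a matrix with entries $O(J_{kj}^2)$. The latter has bounded absolute row and column sums. So $\|\delta^a\|_\infty\le C$, and the terms with $\partial_k\phi_r(x)$ contribute at most $C\mathcal E_r$ to $(\partial_r-\mathcal L)\mathcal E_r$.

For the logistic gain, $|\delta_{jk}^a|\le C|J_{kj}|f_k(1-f_k)$. Moreover,

$$
\mathcal L(u^2)-2u\,\mathcal Lu\ge\sum_kf_k(1-f_k)(\partial_ku)^2 .
$$

Since $\sum_kJ_{kj}^2\le C$, Young's inequality absorbs the remaining terms into this quantity, at a cost $C\mathcal E_r$. Thus $(\partial_r-\mathcal L)\mathcal E_r\le C\mathcal E_r$, and the maximum principle gives

$$
\sup_x\mathcal E_r\le e^{Cr}\sup_x\mathcal E_0. \tag{27}
$$

The generator of the grid network differs from $\mathcal L$ by $\sum_k(f_k^{\rm old}-f_k)\partial_k$, where $f_k^{\rm old}$ uses the preceding grid time. We have $\mathbb E\sum_k(f_k^{\rm old}-f_k)^2\le CNd'$.

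If $\phi$ is $1$-Lipschitz for the normalized Hamming distance, then $\mathcal E_0\le C/N$. Setting the marks changes this bound by at most a constant factor. Duhamel's formula on $[0,t-U]$ and $[t-U,t]$ shows that the two expectations of $\phi$ differ by at most $Ce^{Ct}\sqrt{d'}$. Kantorovich duality gives Lemma 3. ∎

We also need a concentration bound. Applied to linear functions, (27) shows that the matrix of single-site differences of $\boldsymbol\sigma\mapsto\mathbb E_{\boldsymbol\sigma}\mathbf s(T)$ has bounded operator norm. Hence $\phi(\boldsymbol\sigma)=|\mathbb E_{\boldsymbol\sigma}\mathbf s(T)|^2$ has $\mathcal E_0\le C/N$.

For fixed $t$, the martingale $\phi_{t-r}(\mathbf s(r))$ then has jumps at most $b=C/\sqrt N$ and predictable variation at most $v=C/N$. Bernstein's inequality [20] bounds the probability of an upward deviation $a$ by $\exp(-a^2/(2v+2ab))$. For fixed $a$ this is at most $e^{-c\sqrt N}$.

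### D. Relaxation and persistence of the steady state

Let $\mathcal G_N$ consist of the states with $|\mathbb E_{\boldsymbol\sigma}\mathbf s(T)|\le q_0$ and, if $\beta=\infty$, with $\eta(\boldsymbol\sigma)\ge\eta_0$. We choose $q_0$ and $\eta_0$ independently of $T$, and then choose $T$.

Steps 1–3 concern the grid network, with resolution $d'=d$ or $d'=d_t$ and age law $\mu'$. Their constants are uniform as $d_t\to0$. Write $\bar{\mathbf s}=\mathbb E\mathbf s$. By Lemma 3 we may assume $|\bar{\mathbf s}(T)|\le2q_0$. For the random start, read $T=0$ in Steps 1 and 2.

**1. Decay of the means.** For grid times $t\ge T$,

$$
\bar{\mathbf s}(t)=e^{-(t-T)}\bar{\mathbf s}(T)+\int_{(0,t-T]}\mu'(du)\,\mathbb EF(\mathbf h(t-u)).
$$

By (G), $\mathbb EF(\mathbf h)=\bar F(\mathbf J\bar{\mathbf s},v)+o(1)$, where

$$
\bar F(x,v)=\mathbb EF(x+\sqrt v\,z),\qquad v=1+(s_++s_-)\langle\mathbf 1,\bar{\mathbf s}\rangle-|\bar{\mathbf s}|^2 .
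$$

Suppose that $|\bar{\mathbf s}|\le q$, with $q$ small. The set $I=\{k:|(\mathbf J\bar{\mathbf s})_k|>\sqrt q\}$ has at most $9qN$ elements. Taylor expansion gives

$$
\bar F(\mathbf J\bar{\mathbf s},v)=\mathbf V\bar{\mathbf s}+\mathbf r+\mathbf r',\qquad \mathbf V=\mathbf W+\kappa\mathbf P_1,\qquad \mathbf P_1=\mathbf 1\mathbf 1^T/N .
$$

Here $|\mathbf r|\le C\sqrt q\,|\bar{\mathbf s}|$, while $\mathbf r'$ is supported on $I$ and satisfies $|\mathbf r'|\le C|1_I\mathbf J\bar{\mathbf s}|$. By (A3), in operator norm,

$$
\mathbf V^n=\mathbf W^n+\sum_{a+b<n}\kappa^{n-a-b}\,\mathbf W^a\mathbf P_1\mathbf W^b+o(1).
$$

By (3), after adjusting $\vartheta$ and $\gamma$, the bounds (5) hold for $\mathbf V$ and $\mu'$ too. Condition (A3) also shows that $\limsup_N\|1_I\mathbf J\mathbf V^n1_{I'}\|_\infty\to0$ as $q\to0$, uniformly over sets of at most $9qN$ elements.

Solving the linear part gives

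$$
\bar{\mathbf s}=\sum_{n\ge0}\mathbf V^n\,\mu'^{*n}*\Big(e^{-(\cdot-T)}\bar{\mathbf s}(T)+\mu'*(\mathbf r+\mathbf r'+o(1))\Big).
$$

Assume $|\bar{\mathbf s}|\le q$ on $[T,t_1)$. Let $a$ be the maximum of $e^{\gamma(t-T)}|\bar{\mathbf s}(t)|$ on $[T,t_1]$, and $b$ the maximum of $e^{\gamma(t-T)}|\mathbf r'(t)|$ on $[T,t_1)$. Then

$$
a\le C(q_0+\sqrt q\,a+b)+o(1),\qquad b\le C(q_0+\sqrt q\,a)+\epsilon(q)\,b+o(1),
$$

where $\epsilon(q)\to0$ by dominated convergence. For small $q$ we obtain $a\le Cq_0+o(1)$. Choose $q_0$ with $Cq_0<q$. Induction over grid times gives

$$
\limsup_N|\bar{\mathbf s}(t)|\le q\,e^{-\gamma(t-T)} .
$$

**2. Hard-threshold units keep flipping.** Let $\beta=\infty$ and $\eta_t=\liminf_N\mathbb E\eta(\mathbf s(t))$. For $t\ge T$ and small $q$, the Gaussian inputs $h_k(t)$ and $h_k(t+d)$ have variances in $[\frac12,2]$. For at least half of the units, both means lie in $[-1,1]$. The units that have not yet been updated give $\eta_T\ge ce^{-T}$.

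Write the Gaussian regression as $h_k(t+d)=ah_k(t)+b+\varsigma z$, with $|a|\le2$ and $\varsigma\le\sqrt2$. By (G), $\varsigma^2$ is at least the average conditional variance of $\mathbf s(t+d)$ given $\mathcal F_t$. By (26), $\varsigma^2\ge c\eta_t$.

With probability at least $c\varsigma$, the input $h_k(t)$ lies within $\varsigma$ of $\theta$, on the side opposite to $a\theta+b$. If in addition $|z|>2$ with the appropriate sign, the input crosses $\theta$. A unit updated during this step is then counted in $\eta(\mathbf s(t+d))$. Hence

$$
\eta_{t+d}\ge c_1\sqrt{\eta_t},
$$

with $c_1$ depending only on $d$ and $\theta$. It follows that $\liminf_t\eta_t\ge c_1^2$, uniformly over the initial states. Set $\eta_0=c_1^2/2$.

**3. Loss of memory.** For a late grid time $t'$, put $x(u)=\|\mathbb E[\mathbf s(t'+u)\mid\mathcal F_{t'}]\|$. Then $x(u)^2$ is the expected overlap of two copies that separate at $t'$. By (G) and Step 1, the expected overlap of their vectors $F(\mathbf h)$ is $\Gamma(\min(x(u)^2,1))+o(1)$. The error vanishes as $N\to\infty$ and then $t'\to\infty$, uniformly in the resolution. With $p'=1-e^{-d'}$, the triangle inequality gives

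$$
x(u+d')\le(1-p')\,x(u)+p'\Big(\sqrt{\Gamma(\min(x(u)^2,1))}+o(1)\Big).
$$

If $\beta<\infty$, then $\Gamma(q)\le\Gamma(1)q$ with $\Gamma(1)<1$. If $\beta=\infty$, Step 2 and (26) give $x(d)^2\le q_1$ for a constant $q_1<1$. On $[0,q_1]$ we have $\Gamma(q)\le(S^2+(1-S^2)q_1)\,q$. In both cases the recursion contracts. This proves (9), with $C$ and $\gamma$ independent of $T$.

**4. Return to $\mathcal G_N$.** Choose $T\in\Delta\mathbb N$ with $Ce^{-\gamma T}\le q_0/2$. For every sufficiently large $t\in\Delta\mathbb N$ and all large $N$, uniformly over the initial conditions,

$$
\mathbb E\,|\mathbb E_{\mathbf s(t)}\mathbf s(T)|^2\le q_0^2/2,\qquad\text{and}\qquad \mathbb E\eta(\mathbf s(t))\ge3\eta_0/2\quad\text{if }\beta=\infty .
$$

For $d=0$ the first bound transfers from the grid by Appendix C, which also provides concentration.

For $d>0$, Lemma 2 gives exponential concentration of $\eta(\mathbf s)=|\mathbf s-F(\mathbf h)|^2/(s_+-s_-)^2$. It also shows that two copies separating at $t$ have overlap above $3q_0^2/4$ at time $t+T$ with exponentially small probability. By Markov's inequality, their expected overlap given $\mathcal F_t$ exceeds $q_0^2$ with exponentially small probability.

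In all cases there is a $T'\in\Delta\mathbb N$ such that $\mathbb P(\mathbf s(t)\notin\mathcal G_N)\le e^{-c\sqrt N}$ for the finitely many multiples $t$ of $\Delta$ in $[T',2T']$. This holds from the random start and from every state in $\mathcal G_N$. The Markov property and a union bound prove Lemma 4(b). ∎

## References

[1] R. Kubo, Rep. Prog. Phys. **29**, 255 (1966).

[2] G. S. Agarwal, Z. Phys. **252**, 25 (1972); M. Baiesi, C. Maes, and B. Wynants, Phys. Rev. Lett. **103**, 010602 (2009); U. Seifert and T. Speck, EPL **89**, 10007 (2010).

[3] I. Ginzburg and H. Sompolinsky, Phys. Rev. E **50**, 3171 (1994); A. Renart et al., Science **327**, 587 (2010).

[4] D. Dahmen, H. Bos, and M. Helias, *Correlated fluctuations in strongly-coupled binary networks beyond equilibrium*, arXiv:1512.01073.

[5] S. L. Dettmer, H. C. Nguyen, and J. Berg, *Network inference in the non-equilibrium steady state*, arXiv:1607.07715.

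[6] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[7] G. Yang, *Tensor programs III: Neural matrix laws*, arXiv:2009.10685.

[8] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[9] C. O. Recke and N. R. Hansen, *Identifiability and estimation in continuous Lyapunov models*, arXiv:2603.17142.

[10] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen, J. Mach. Learn. Res. **7**, 2003 (2006); N. Gnecco, N. Meinshausen, J. Peters, and S. Engelke, Ann. Statist. **49**, 1755 (2021).

[11] M. Mézard and J. Sakellariou, J. Stat. Mech. L07001 (2011).

[12] J. Tyrcha and J. Hertz, Math. Biosci. Eng. **11**, 149 (2014).

[13] A. J. Wakhloo and S. Mizera, *Connectivity from activity in spiking neural networks*, arXiv:2611.21592.

[14] A. Crisanti and H. Sompolinsky, Phys. Rev. A **37**, 4865 (1988); C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).

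[15] X. Shen and Y. Hu, arXiv:2508.05288.

[16] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[17] A. J. Wakhloo, *Solution of a chaotic neural network at fixed connectivity*, arXiv:2604.24141.

[18] Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

[19] D. Bakry and M. Émery, in *Séminaire de Probabilités XIX*, Lecture Notes in Math. **1123**, 177 (1985).

[20] S. van de Geer, Ann. Statist. **23**, 1779 (1995).
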